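# Causal Data Fusion Beyond Finite State Spaces: Nonparametric Identifiability Is $\Pi^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a causal effect is determined by a causal graph and by several datasets that record different variables, without assuming that the variables take finitely many values. We show that this decision problem is $\Pi^1_1$-complete, so it lies outside the arithmetical hierarchy. Hence there is neither a complete effective calculus for identifiability nor a complete effective family of obstructions to it. Hardness holds for observational data without hidden confounders, on instances that are all identifiable over finite state spaces. In particular, identifiability for categorical variables does not imply identifiability for integer-valued or continuous ones. For the proof, we first show that agreement of two models on suitable datasets can impose a prescribed system of equations on integral operators. We then use these equations to represent a monoid in which one generator has only finite orbits, and let the orbit lengths bound an infinite path in a computable tree. Finally, we give an explicit example in which the finite and general answers differ even though all conditional densities lie between $1/2$ and $3/2$.

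## I. Introduction

Causal data fusion combines several studies to predict the effect of an action that no single study reveals [1]. In epidemiology and the social sciences, the studies rarely record the same variables [2]. Before any estimator is designed, one must therefore ask whether the effect is *identifiable*, that is, whether all causal models that fit the data agree on it.

For a single observational distribution, this question is settled. Do-calculus [3] derives every identifiable effect, and every other effect has a graphical obstruction [4], [5]. The same holds for collections of experiments that record all observed variables [6], [7]. In these results, each obstruction is turned into a pair of models with finitely many states. Finite models are therefore enough to refute identifiability, which supports the custom of developing the theory for categorical variables.

Less is known when the datasets record different variables. Tikka, Hyttinen and Karvanen [8] formulate the general problem and give a search procedure whose completeness they leave open. Lee and Bareinboim [9] give a sufficient graphical criterion, and Lee and Shpitser [10] give an algorithm that is complete for ancestral marginals. Recently, Kivva, Novik and Kiyavash [11] showed that do-calculus is incomplete for arbitrary marginal inputs. This raises the questions of what a complete theory would require and whether it can still rest on finite models.

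We determine the exact complexity of the problem for general state spaces: it is $\Pi^1_1$-complete. Thus it is as hard as deciding whether a computable, infinitely branching tree has no infinite path. No finitely iterated halting oracle can enumerate either the identifiable or the non-identifiable instances. All of our hard instances are identifiable over finite state spaces, so their difficulty comes entirely from infinite ones. Some have counterexamples but no computable counterexample.

The closest work on the same problem is [11]. That result concerns one calculus, whereas ours excludes every effective method of certifying either answer. Undecidability is known for the different problem of conditional independence implication [12], [13]. Our proof borrows three ideas from other fields. Exchanging the mechanisms of two models in overlapping blocks is a form of Isbell's zigzag argument [14]. Slofstra [15] embedded finitely presented groups into constraints on quantum correlations. Coladangelo and Stark [16] used a self-similar geometric spectrum to force infinite dimension.

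Section II states the problem. Section III converts operator equations into causal instances, and Section IV proves the classification. Section V works out an example, and Section VI concludes.

## II. Problem Definition

Let $\mathcal G$ be a finite directed acyclic graph. A *model* gives each variable $V$ a standard Borel space, a reference probability measure $\lambda_V$, and a strictly positive conditional density $p(v\mid \mathrm{pa}(V))$ with respect to $\lambda_V$. The joint density is the product of these factors. The effect $P(Y\mid do(x))$ is obtained by deleting the factor of $X$, fixing $X=x$, and integrating out the variables other than $Y$. Finite, countable and continuous variables are all covered.

An *instance* is a tuple $(\mathcal G,\mathcal D,X,Y)$, where $\mathcal D$ is a finite list of sets of variables, called *datasets*. A *counterexample* is a pair of models $P^0,P^1$, with the same spaces and reference measures, such that $P^0(D)=P^1(D)$ for all $D\in\mathcal D$ and

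$$P^0(Y\mid do(x))\ne P^1(Y\mid do(x))$$

on a set of $x$ of positive measure. The instance is *identifiable* if it has no counterexample. It is *finitely identifiable* if it has no counterexample with finite state spaces. This is the case of the problem in [2], [8] in which all inputs are observational marginals.

A condition is *arithmetical* if it is obtained from a computable condition by finitely many quantifiers over integers. A set is $\Pi^1_1$ if it has the form $\{e:\forall\alpha\in\mathbb N^{\mathbb N}\ \varphi(e,\alpha)\}$ with $\varphi$ arithmetical. Completeness refers to computable many-one reductions.

**Problem 1.** *Determine the complexity of the set of identifiable instances. In particular, decide whether identifiability or non-identifiability has a sound and complete effective proof system.*

A natural approach is to search in parallel for a derivation of the effect and for a finite counterexample. We will see that neither search can be made complete. We use three classical facts.

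- **(F1) Kleene's normal form** [17, Ch. 16]. There is a uniformly computable sequence of trees $\mathcal T_e\subseteq\mathbb N^{<\omega}$ such that $\{e:\mathcal T_e\text{ has no infinite path}\}$ is $\Pi^1_1$-complete.
- **(F2) Higman's theorem** [18]. A finitely generated group with a recursively enumerable set of defining relations embeds in a finitely presented group.
- **(F3) Compact operators** [19, Chs. 1–3]. The generalized eigenspace of a compact operator at a nonzero eigenvalue is finite-dimensional. A product of two Hilbert–Schmidt operators with kernels $f,g$ is trace class, with trace $\iint f(u,v)g(v,u)$. By Lidskii's theorem, a trace-class operator with no nonzero eigenvalue has trace zero.

## III. Operator Equations from Overlapping Datasets

In this section, we introduce equations on a fixed network and show that datasets can impose them. We then use these equations to represent a monoid.

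### A. Network Equations

The network has five *nodes*, which are functions of six *wires* $U_1,U_2,U_3,V_1,V_2,V_3$:

$$A_1(u_1,u_2),\quad A_2(u_2,u_3),\quad B_1(v_1,v_2),\quad B_2(v_2,v_3),\quad C(u_3,u_1;v_3,v_1).$$

It consists of an outer triangle $A_1,A_2,C$ and an inner triangle $B_1,B_2,C$. Each wire joins two nodes. It occurs once as the left member of a pair of arguments and once as the right member.

Let $\Gamma$ be a finite set of *labels*. An *interpretation* puts a probability space on each wire and gives each node $N$ a complex measurable function $N^a$ for every $a\in\Gamma$. All functions must be bounded, except that for $B_1^a$ we only require $\int|B_1^a|\,dv_1$ and $\int|B_1^a|\,dv_2$ to be bounded. Integrals use the wire measures, and bounds and identities hold almost everywhere. By the Schur test, $B_1^a$ defines a bounded operator between the $L^2$ spaces. An interpretation is finite or countable if its wire spaces are.

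Let $H$ be a nonempty connected set of wires, and let $I(H)$ be the set of their endpoints. For a labeling $\mathbf a=(a_N)_{N\in I(H)}$, define

$$[H;\mathbf a]=\int\prod_{N\in I(H)}N^{a_N}\,dH .$$

This is a function of the remaining wires. When $H$ contains all six wires it is a number, denoted $\Phi(\mathbf a)$.

A *system* $\mathcal S$ consists of a label set with $|\Gamma|\ge3$, a nonempty finite list $\mathcal E$ of equations $[H;\mathbf a]=[H;\mathbf b]$, and two labelings $\mathbf a^*,\mathbf b^*$ of all five nodes. A *solution* is an interpretation that satisfies $\mathcal E$. It is *separating* if $\Phi(\mathbf a^*)\ne\Phi(\mathbf b^*)$.

We use two operations on interpretations. First, multiplying all functions of $C$ by a constant preserves equations and scales $\Phi$. Second, the *sum* of $n$ interpretations puts on each wire the disjoint union of their spaces, each with weight $1/n$. A function is set to zero unless all its arguments lie in the same part. Since $H$ is connected, the sum satisfies every equation that all summands satisfy. Its value of $\Phi$ is $n^{-6}$ times the sum of their values.

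Datasets will impose equations of a special form, so we first convert $\mathcal S$ to that form. Append to $\mathcal E$ the trivial equation $\Phi(\mathbf a^*)=\Phi(\mathbf a^*)$, named $\ell_0$, and put $\Lambda=\Gamma\sqcup\mathcal E$. A *block* is a pair $(H,\mathbf J)$ with $J_N\subseteq\Lambda$ for $N\in I(H)$. We use the following blocks.

- **Ordinary blocks.** For each equation $\ell$ and each of its sides $[H;\mathbf c]$, take $J_N=(\Gamma\setminus\{c_N\})\cup\{\ell\}$.
- **Start block.** Take all wires and $J_N=\Gamma\cup\{\ell_0\}$.
- **End block.** Take all wires and $J_N=\Lambda\setminus\{b_N^*\}$.

The *switching system* $\mathcal S'$ has the subsets of $\Lambda$ as labels. For every block it contains the equations

$$[H;\mathbf z]=[H;\mathbf z\cup\mathbf J]\qquad\text{whenever } z_N\cap J_N=\emptyset\text{ for all }N\in I(H).\tag{1}$$

Set operations are taken node by node. We write $\Phi(\emptyset)$ and $\Phi(\Lambda)$ for the values of the two constant labelings.

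**Lemma 1.** *(a) A solution of $\mathcal S'$ with $\Phi(\emptyset)\ne\Phi(\Lambda)$ gives a separating solution of $\mathcal S$ on the same spaces.*

*(b) A countable separating solution of $\mathcal S$ gives a countable solution of $\mathcal S'$ with $\Phi(\emptyset)=-\Phi(\Lambda)>0$.*

*Proof.* (a) Give label $a$ the functions of $\{a\}$. By (1), both sides of equation $\ell$ equal the integral with all labels $\Gamma\cup\{\ell\}$, so we have a solution of $\mathcal S$. The start block and the block of $\ell_0$ give $\Phi(\emptyset)=\Phi(\mathbf a^*)$. The end block gives $\Phi(\mathbf b^*)=\Phi(\Lambda)$.

(b) Add a one-point solution whose functions do not depend on the label, and rescale, so that $\Phi(\mathbf a^*)=1$ and $\Phi(\mathbf b^*)=-1$. Define two interpretations of $2^\Lambda$, in which all unlisted functions are zero.

- $\mathcal I_1$ uses the spaces of this solution. Set $N^{\{a\}}=N^a$. If $\ell$ has left side $[H;\mathbf a]$ and $N\in I(H)$, set $N^{\Gamma\cup\{\ell\}}=N^{a_N}$.
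- $\mathcal I_2$ uses one-point spaces. Set $N^z=1$ if $z=\emptyset$ or $z=(\Gamma\setminus\{c\})\cup\{\ell\}$ for some $c\in\Gamma$ and $\ell\in\mathcal E$.

Consider an ordinary block with side $[H;\mathbf c]$. In $\mathcal I_1$, both sides of (1) vanish unless $z_N=\{c_N\}$ for all $N$. In that case (1) is trivial or is an equation of $\mathcal S$. In $\mathcal I_2$, because $|\Gamma|\geq3$, both sides vanish unless all $z_N$ are empty. In that case both equal $1$.

Let $\Psi$ be the sum of the values of $\Phi$ in $\mathcal I_1$ and $\mathcal I_2$. For the start block, $\Psi(\mathbf z)$ and $\Psi(\mathbf z\cup\mathbf J)$ both equal $1$ if all $z_N$ are empty, and both vanish otherwise. For the end block, each $z_N$ is $\emptyset$ or $\{b_N^*\}$. Here $\Psi(\mathbf z\cup\mathbf J)=0$, since $|\mathcal E|\ge2$, and

$$\Psi(\mathbf z)=\mathbb 1\{\text{all }z_N=\emptyset\}-\mathbb 1\{\text{all }z_N=\{b_N^*\}\}.\tag{2}$$

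The *mirror* of an interpretation gives label $z$ the functions of $z^c=\Lambda\setminus z$, with $C$ multiplied by $-1$. Take the sum of $\mathcal I_1$, $\mathcal I_2$ and their mirrors. Its value is

$$\Phi(\mathbf z)=4^{-6}\big(\Psi(\mathbf z)-\Psi(\mathbf z^c)\big).$$

Complementation permutes the equations of each block, so the ordinary and start equations hold. An end equation reduces to $\Psi(\mathbf z)=-\Psi(\mathbf z')$ with $z'_N=\{b_N^*\}\setminus z_N$, which follows from (2). Finally, $\Phi(\emptyset)=4^{-6}=-\Phi(\Lambda)$. ∎

### B. Realization by Causal Models

Let $i$ range over the pairs $(N,j)$, where $N$ is a node and $j\in\Lambda$. We view the family $\mathbf J$ of a block as a set $J$ of such pairs. The causal graph is defined as follows.

- There are edges $X\to R_i\to S_i$ for every $i$. We write $S_N=(S_{N,j})_{j\in\Lambda}$.
- The variables $U_1,U_2,U_3,V_1,V_3$ are roots. The parents of $V_2$ are $V_1$ and $S_{B_1}$.
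- For each node $N\ne B_1$, there is a variable $O_N$ whose parents are $S_N$ and the wires of $N$.
- The parents of $Y$ are the four variables $O_N$.

The first dataset records $X$ and all $R_i$. The second records all the other variables. For every block $(H,J)$, one further dataset records

$$\{R_i:i\in J\}\ \cup\ \{S_i:i\notin J\}\ \cup\ \{\text{wires outside }H\}\ \cup\ \{O_N:N\in I(H),\,N\neq B_1\}.\tag{3}$$

**Theorem 1.** *(a) If this instance has a counterexample, then $\mathcal S$ has a separating solution. The solution is finite if the counterexample is finite.*

*(b) If $\mathcal S$ has a countable separating solution, then the instance has a countable counterexample in which $Y\in\{\pm1\}$ and $\mathbb E^0[Y\mid do(x)]=-\mathbb E^1[Y\mid do(x)]\ne0$ for all $x$.*

*Proof.* (a) Every variable other than the $S_i$ is recorded together with its parents. By positivity, its conditional densities in the two models agree almost everywhere, and we fix a common version.

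The variables $X,R,O,Y$ form a Markov chain, and $X$ is a root. The law of $(X,R)$ and the kernel of $Y$ are common to both models. Since the effects differ, the laws of $(R,O)$ must differ. Thus there are events $\mathcal A_N$ such that

$$P^0(O_N\in\mathcal A_N\ \forall N\mid r)\ne P^1(O_N\in\mathcal A_N\ \forall N\mid r)\tag{4}$$

for a set of $r$ of positive measure.

For fixed $r$ and $z\subseteq\Lambda$, define a law for $S_N$ that uses model $1$ on $z$ and model $0$ elsewhere:

$$Q_N^z=\bigotimes_{j\in\Lambda}P^{\mathbb 1\{j\in z\}}(ds_{N,j}\mid r_{N,j}).$$

For $N\ne B_1$, let $N^z$ be the average of $P(O_N\in\mathcal A_N\mid\text{wires},s_N)$ under $Q_N^z$. Each root wire carries its own law.

Average the kernel of $V_2$ in the same way under $Q_{B_1}^z$. Each $z$ then induces a marginal law for $V_2$, and we put the mean of these laws on that wire. Let $B_1^z$ be the density of the averaged kernel with respect to this mean. Then $\int B_1^z\,dv_2=1$ and $\int B_1^z\,dv_1\le2^{|\Lambda|}$, so we have an interpretation.

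Fix a block and condition its dataset on $(R_J,S_{J^c})$. In model $\delta\in\{0,1\}$, the unrecorded variables $S_J$ then have law $\bigotimes_{i\in J}P^\delta(ds_i\mid r_i)$, independently of the root wires. Consider the conditional density of the recorded wires, jointly with the events $\mathcal A_N$ for the recorded $O_N$. It is obtained by multiplying the factors of the nodes in $I(H)$ and integrating over $H$ and $S_J$. If $B_1\notin I(H)$, there is also the factor $p(v_2\mid v_1,s_{B_1})$. That factor is positive, common to both models, and a function of recorded variables only, so it cancels.

Now integrate the resulting equality over $S_{J^c}$, using for each coordinate the conditional law selected by $\mathbf z$ (either law may be used at nodes outside $I(H)$). These laws are absolutely continuous. By Fubini's theorem, (1) holds for almost every $r$. The change of reference measure on $V_2$ affects both sides in the same way.

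The two sides of (4) are $\Phi(\emptyset)$ and $\Phi(\Lambda)$. Choose $r$ for which both (1) and (4) hold, and apply Lemma 1(a).

(b) Take the solution of $\mathcal S'$ from Lemma 1(b), discarding points of mass zero. Extend each wire by a phase $\zeta$, a fourth root of unity. Its reference measure is the wire measure times the uniform law on the phase. The other variables take values

$$X=(X_i)_i,\qquad X_i,R_i,O_N,Y\in\{\pm1\},\qquad S_i=(S_i^0,S_i^1)\in\{\pm1\}^2,$$

with uniform reference measures. All roots have density $1$.

Let $\chi_N$ be the product of the phases of the left wires of $N$ and the conjugate phases of its right wires. Put

$$F_N=\operatorname{Re}\Big(\chi_N\sum_{z\subseteq\Lambda}N^z\prod_{j\in\Lambda}s_{N,j}^{\mathbb 1\{j\in z\}}\Big),$$

where the superscript on $s$ selects a coordinate. Also put $Z=\sum_z|B_1^z|$ and $D=1+\varepsilon(Z-\int Z\,dv_2)$. Model $\delta$ has the densities

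$$p(r_i\mid x)=1+\tfrac12r_ix_i,\qquad p^\delta(s_i\mid r_i)=1+\tfrac12r_is_i^\delta,\qquad p(y\mid o)=1+\tfrac12y\prod_No_N,$$

$$p(o_N\mid\mathrm{pa})=1+\varepsilon o_NF_N,\qquad p(v_2,\zeta_{V_2}\mid\mathrm{pa})=D+\varepsilon F_{B_1}.$$

They integrate to one. They are positive for small $\varepsilon>0$, because $|F_{B_1}|\le Z$, while $\int Z\,dv_2$ and the other $F_N$ are bounded.

For every $J$, the vector $(R_J,S_{J^c})$ is uniform in both models. The models differ only in the kernels of the $S_i$, so they agree on the first two datasets.

For dataset (3), expand the product of the densities that belong to $I(H)$. If $B_1\notin I(H)$, the density of $V_2$ is again a common factor of recorded variables. The expansion has three kinds of terms.

- The term with no $F_N$ does not involve $S_J$, so it is common to both models.
- Suppose a term takes $F_N$ from a nonempty proper subset of $I(H)$. By connectedness, some wire in $H$ has exactly one endpoint in that subset. Averaging over its phase gives zero.
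- In the term with every $F_N$, averaging over the phases in $H$ and using $\mathbb E\zeta^2=0$ gives a fixed multiple of
$$\operatorname{Re}\Big(\chi\sum_{\mathbf z}[H;\mathbf z]\prod_{N\in I(H),\,j\in\Lambda}s_{N,j}^{\mathbb 1\{j\in z_N\}}\Big),$$
where $\chi$ is a product of recorded phases and signs.

In model $\delta$, we have $\mathbb E[S_i^\delta\mid r_i]=r_i/2$ and $\mathbb E[S_i^{1-\delta}\mid r_i]=0$. Averaging the last term over $S_J$ therefore keeps the labelings disjoint from $J$ when $\delta=0$, and those containing $J$ when $\delta=1$. The coefficients are the same, and (1) matches the two sums term by term. Hence the models agree on every dataset.

The same expansion over all six wires gives

$$\mathbb E^\delta[Y\mid do(x)]=\frac{\varepsilon^5}{32}\Big(\prod_i\frac{x_i}{4}\Big)\cdot\begin{cases}\Phi(\emptyset),&\delta=0,\\ \Phi(\Lambda),&\delta=1.\end{cases}$$

These values are nonzero and opposite. ∎

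In part (b), an action that maximizes the mean outcome in one model minimizes it in the other.

### C. Representing a Monoid with Finite Orbits

A *graded presentation* has a finite set of generators, including $1$, with integer degrees and $\deg1=0$. It has finitely many relations $gg'=g''$, each with $\deg g+\deg g'=\deg g''$. Any finite list of relations between words of equal degree can be put in this form by naming the prefixes of the words. We distinguish three generators $t,p,p'$ of degree zero.

A *representation* $\rho$ assigns to the generators linear maps of a complex vector space that satisfy the relations, with $\rho(1)=\mathrm{id}$. We call it *tame* if the following conditions hold.

- The space is a direct sum $\bigoplus_{n\ge0}W_n$ of Hilbert spaces with $\dim W_n\le\kappa^{n+1}$ for some $\kappa\ge1$.
- Each $\rho(g)$ maps $W_n$ into $W_{n+\deg g}$ with norm at most one, where $W_n=0$ for $n<0$.
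- On each $W_n$, the map $\rho(t)$ is unitary and has finite order.
- The map $\rho(p)-\rho(p')$ has nonzero trace on $W_0$ and vanishes on the other summands.

We associate a system with each graded presentation. Its *outer labels* are the generators, together with labels $k_d$ and $k_{-d}$ for every degree $d$ that occurs. We identify $k_0$ with the generator $1$ and call this label $k$. The *outer rules* are

$$kk_d=k_dk,\qquad k_dk_{-d}=kk,\qquad kg=gk_{\deg g},\qquad gg'=g''k_{\deg g'},\tag{5}$$

for all labels $k_d$, all generators $g$, and all relations $gg'=g''$. Put

$$A_3^a(u_3,u_1)=\int B_1^kB_2^kC^a\,dv_1\,dv_2\,dv_3 .$$

For each outer rule $ab=a'b'$, we impose the operator identities $A_j^aA_{j+1}^b=A_j^{a'}A_{j+1}^{b'}$, with $j$ taken modulo $3$. These are network equations with $H=\{U_2\}$, $\{U_3,V_1,V_2,V_3\}$ and $\{U_1,V_1,V_2,V_3\}$.

The *inner labels* are $k$ and six new labels $\mathsf x,\mathsf x',\mathsf y,\mathsf y',\mathsf m,\mathsf c$. The *inner rules* are

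$$ka=ak\ \ (a\text{ inner}),\qquad \mathsf x\mathsf x'=kk,\qquad \mathsf y\mathsf y'=kk,\qquad \mathsf y\mathsf x=\mathsf mk,\qquad \mathsf x\mathsf y=\mathsf c\mathsf m.\tag{6}$$

We impose each of them on the pairs $(B_1,B_2)$, $(B_2,C)$ and $(C,B_1)$, integrating only over the shared wire. One more equation couples the triangles:

$$\int C^kA_1^t\,du_1=\int C^{\mathsf c}A_1^k\,du_1.\tag{7}$$

The labelings $\mathbf a^*$ and $\mathbf b^*$ put $p$ and $p'$, respectively, on $A_1$, and $k$ on all other nodes.

**Theorem 2.** *(a) A separating solution of this system gives a representation with $\rho(p)\ne\rho(p')$ in which every vector is fixed by some positive power of $\rho(t)$. The representation is finite-dimensional if the solution is finite.*

*(b) A tame representation gives a countable separating solution.*

*Proof of (a).* We proceed in three steps.

*Step 1: the representation.* On $L^2(U_1)\oplus L^2(U_2)\oplus L^2(U_3)$, define

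$$M(a)(\xi_1,\xi_2,\xi_3)=(A_1^a\xi_2,\ A_2^a\xi_3,\ A_3^a\xi_1).$$

These operators are Hilbert–Schmidt and satisfy (5). Let $K=M(k)$, and let $E$ be the algebraic span of the generalized eigenspaces of $K$ at nonzero eigenvalues. Equivalently, $\xi\in E$ if $f(K)\xi=0$ for some polynomial $f$ with $f(0)\ne0$. The map $K$ is bijective on $E$.

By the first two rules in (5), $M(k_d)$ preserves each of these finite-dimensional generalized eigenspaces and is invertible on it. So every $\xi\in E$ satisfies $f(M(k_d))\xi=0$ for some $f$ with $f(0)\neq0$. For $d=\deg g$, the third rule gives

$$f(K)M(g)\xi=M(g)f(M(k_d))\xi=0.$$

Hence $M(g)$ preserves $E$, and we may define $\rho(g)=M(g)K^{-1}$ on $E$. For a relation $gg'=g''$ with $d=\deg g'$, the last two rules give

$$\rho(g)\rho(g')=M(g)M(g')M(k_d)^{-1}K^{-1}=M(g'')K^{-1}=\rho(g'').$$

*Step 2: separation.* Let $T=(M(p)-M(p'))K^2$. This trace-class operator commutes with $K$, since $p$ and $p'$ have degree zero. The rules $kp=pk$ and $kp'=p'k$ show that its three diagonal blocks have equal traces. Therefore

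$$\operatorname{tr}T=3\big(\Phi(\mathbf a^*)-\Phi(\mathbf b^*)\big)\ne0 .$$

By (F3), $T$ has a nonzero eigenvalue. Its eigenspace is finite-dimensional and $K$-invariant, and $K$ is injective on it. The eigenspace thus lies in $E$, which shows that $\rho(p)\ne\rho(p')$.

*Step 3: finite orbits.* The map $\rho(t)$ commutes with $K$, so it preserves each generalized eigenspace of $K$ in $E$. It suffices to show that its eigenvalues are roots of unity and that it has no nontrivial Jordan block.

Let $\rho(t)\xi=q\xi$ with $0\ne\xi\in E$. If $K\xi$, $K^2\xi$ and $K^3\xi$ all had zero third component, then $K^4\xi=0$, which is impossible. After replacing $\xi$ by some $K^j\xi$, we may thus assume that $A_3^k\xi_1\ne0$. This replacement does not affect whether $\xi$ lies in the range of $\rho(t)-q$.

Choose $\phi\in L^2(U_3)$ with $\int\phi\,A_3^k\xi_1\ne0$. For $\eta\in E$, define

$$B_3^a[\eta](v_3,v_1)=\iint\phi(u_3)\,C^a(u_3,u_1;v_3,v_1)\,\eta_1(u_1)\,du_3\,du_1,\qquad L[\eta]=B_1^kB_2^kB_3^k[\eta].$$

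The kernel $B_3^a[\eta]$ is bounded and linear in $\eta$. The operator $L[\eta]$ is trace class, with trace $\int\phi\,A_3^k\eta_1$. By (F3), $L[\xi]$ has a nonzero eigenvalue.

Applying (7) to the second component of $K^{-1}\eta$ gives

$$B_3^k[\rho(t)\eta]=B_3^{\mathsf c}[\eta].\tag{8}$$

The rule $k\mathsf c=\mathsf ck$ moves the label $\mathsf c$ from any factor to the next. Three such moves and (8) give

$$L[\rho(t)\eta]\,L[\eta']=L[\eta]\,L[\rho(t)\eta'].$$

If $\xi=(\rho(t)-q)\eta$, it would follow that $L[\xi]^2=L[\eta]\,L[(\rho(t)-q)\xi]=0$. This contradicts the nonzero eigenvalue, so there is no nontrivial Jordan block.

Next, form cyclic block operators $\widetilde M(a)$ from $B_1^a,B_2^a,B_3^a[\xi]$, as in Step 1. They satisfy (6). The compact operator $\widetilde M(k)^3$ has $L[\xi]$ as a diagonal block, so it has a finite-dimensional eigenspace $E'\neq0$ at a nonzero eigenvalue. For every inner label $a$, the operator $\widetilde M(a)$ preserves $E'$. The operators $\widetilde M(k)$, $\widetilde M(\mathsf x)$ and $\widetilde M(\mathsf y)$ are invertible on $E'$.

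Moving $\mathsf c$ to the factor $B_3$ and using (8) gives $\widetilde M(\mathsf c)\widetilde M(k)^2=q\widetilde M(k)^3$. Thus $\widetilde M(\mathsf c)=q\widetilde M(k)$ on $E'$, and (6) yields

$$\widetilde M(\mathsf x)\widetilde M(\mathsf y)=q\,\widetilde M(\mathsf y)\widetilde M(\mathsf x)\quad\text{on }E'.$$

Taking determinants gives $q^{\dim E'}=1$. ∎

*Proof of (b).* Choose in each $W_n$ an orthonormal basis of eigenvectors of $\rho(t)$. For a basis vector $\beta$, let $n(\beta)$ be its level, $q_\beta$ its eigenvalue, and $m_\beta$ the order of $q_\beta$. Let $\pi_\beta$ be probabilities proportional to $(2\kappa)^{-n(\beta)}$, and put $\gamma=(2\kappa)^{-3}$. Define the matrices

$$K=\operatorname{diag}(\gamma^{n(\beta)}),\qquad M(k_d)=\gamma^dK,\qquad M(g)=\rho(g)K.$$

Since $K\rho(g)=\gamma^{\deg g}\rho(g)K$, they satisfy (5). Their entries in column $\beta$ are $O(\pi_\beta^3)$.

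On a countable probability space, a matrix $Q$ has kernel $Q_{ij}/\mathrm{mass}(j)$. Let each $U_j$ be the set of basis vectors, with masses $\pi_\beta$. For outer labels, let $A_1^a=A_2^a=A^a$ be the kernel of $M(a)$. Then $A^a(\beta',\beta)=O(\pi_\beta^2)$.

Let each $V_j$ consist of one part for each $\beta$, containing $m_\beta$ points of mass $\pi_\beta/m_\beta$. On $\mathbb C^{m_\beta}$, let $Q_\beta^{\mathsf x}=\operatorname{diag}(q_\beta^i)_i$, and let $Q_\beta^{\mathsf y}$ be the cyclic shift $i\mapsto i+1$. Give $\mathsf x'$ and $\mathsf y'$ their inverses, and set

$$Q_\beta^k=I,\qquad Q_\beta^{\mathsf m}=Q_\beta^{\mathsf y}Q_\beta^{\mathsf x},\qquad Q_\beta^{\mathsf c}=q_\beta I.$$

These matrices satisfy (6). Each has exactly one nonzero entry, of modulus one, in every row and column. Let $\mathcal F_\beta$ be the unitary Fourier matrix of size $m_\beta$. For inner labels, define the operators

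$$B_1^a=\bigoplus_\beta Q_\beta^a,\qquad B_2^a=\bigoplus_\beta\frac{\pi_\beta}{\sqrt{m_\beta}}\,Q_\beta^a\mathcal F_\beta,\qquad G_\beta^a=\frac{1}{\pi_\beta\sqrt{m_\beta}}\,\mathcal F_\beta^{-1}Q_\beta^a,$$

where $G_\beta^a$ vanishes outside part $\beta$. The row and column integrals of $|B_1^a|$ equal one. The kernels of $B_2^a$ and $G_\beta^a$ are bounded by $1$ and $\pi_\beta^{-2}$, respectively. Moreover, $\operatorname{tr}(B_1^kB_2^kG_\beta^k)=1$. Set

$$C^a(\beta',\beta;\cdot,\cdot)=\begin{cases}A^a(\beta',\beta)\,G_\beta^k,&a\text{ outer},\\ A^k(\beta',\beta)\,G_\beta^a,&a\text{ inner},\end{cases}$$

and set all unspecified functions to zero.

The functions $C^a$ are bounded. For outer labels we have $A_3^a=A^a$, so the outer equations hold. In each inner equation, the two labels enter only through the products $Q_\beta^aQ_\beta^b$, so those equations hold too. Equation (7) holds because $M(t)=\operatorname{diag}(q_\beta)K$ and $G_\beta^{\mathsf c}=q_\beta G_\beta^k$. Finally,

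$$\Phi(\mathbf a^*)-\Phi(\mathbf b^*)=\operatorname{tr}\big((\rho(p)-\rho(p'))K^3\big)\ne0.\qquad∎$$

None of the bounds in part (b) depends on the orders $m_\beta$. The system therefore forces orbits to be finite without limiting their lengths. The reduction below relies on this freedom.

## IV. Complexity Analysis

We now encode the trees of (F1). By adding $i$ to the $i$-th entry of every node, we may assume that all nodes satisfy $\alpha_i\ge i$.

Call a tuple of positive integers $(n_1,\dots,n_m)$, with $m\geq1$, a *barrier* for $e$ if $\mathcal T_e$ has no node $\alpha$ of length $m$ with $\alpha_i\le n_i$ for all $i$. This property is decidable. We use three observations.

- If $\mathcal T_e$ has no infinite path, every infinite sequence of positive integers has a barrier as a prefix, by König's lemma.
- For every $e$, every constant sequence has a barrier as a prefix, because $\alpha_i\ge i$.
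- If $\alpha$ is an infinite path, every barrier has an index $i$ with $n_i<\alpha_i$.

**Lemma 2.** *There are a finitely presented group $G$, elements $a,\tau,c,d,\sigma\in G$, and a computable sequence of words $w_e$ with the following properties.*

*(a) Let $G$ act on a set, let $\omega$ be fixed by $a,\tau,c,d$, and put $\xi=\sigma\omega$. Suppose that every $a^i\xi$, $i\ge1$, has a finite $\tau$-orbit. If $\mathcal T_e$ has no infinite path, or if these orbits have bounded length, then $w_e\xi=\xi$.*

*(b) If $\mathcal T_e$ has an infinite path, then $G$ has a unitary representation with a unit vector $\omega$ fixed by $a,\tau,c,d$, such that $\xi=\sigma\omega$ satisfies $\langle w_e\xi,\xi\rangle=0$. Moreover, $\xi$ lies in a two-dimensional subspace $\Pi$ that is preserved by every $a^{-n}\tau a^n$, $n\ge0$, and each of these maps has finite order on $\Pi$.*

*Proof.* Put $N_n=4^nn!$ and $d_j=c^{-j}dc^j$. Computably assign distinct words $d_j$ to the names $w_e$ and $f_{e,\nu,l}$, where $\nu=(n_1,\dots,n_m)$ is a barrier for $e$ and $1\le l\le2m$. For each such $e$ and $\nu$, and with $i=\lceil l/2\rceil$, set

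$$u_l=f_{e,\nu,l}\,a^i,\qquad u_l'=f_{e,\nu,l}\,\tau^{N_{n_i}}a^i,\qquad u_0'=1,\qquad u_{2m+1}=w_e.$$

Let $\mathcal W$ be the set of all words $(u_l')^{-1}u_{l+1}$, $0\le l\le2m$, over all $e$ and $\nu$. By (F2), the group

$$G_0=\langle a,\tau,c,d,\sigma\mid \sigma w=w\sigma\ \ (w\in\mathcal W)\rangle$$

embeds in a finitely presented group $G$. This group does not depend on $e$.

(a) Every $w\in\mathcal W$ fixes $\omega$ and commutes with $\sigma$, so it fixes $\xi$. Hence $u_l'\xi=u_{l+1}\xi$.

Choose $n_i$ so that $\tau^{N_{n_i}}$ fixes $a^i\xi$. Take this sequence constant if the orbit lengths are bounded. Under either hypothesis, some prefix $\nu$ is a barrier for $e$. For that barrier, $u_l\xi=u_l'\xi$ for all $1\le l\le 2m$. Chaining these equalities gives $\xi=w_e\xi$.

(b) Let $\alpha$ be an infinite path, and define the rational numbers

$$\theta_i=\sum_{j=1}^{\alpha_i}\frac1{4N_j}.$$

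For $1\leq n\le\alpha_i$, the terms with $j<n$ contribute an integer to $N_n\theta_i$. The term with $j=n$ contributes $1/4$, and the remaining terms contribute at most $1/12$. Therefore

$$|\cos(2\pi N_n\theta_i)|\le\tfrac12\qquad(1\leq n\le\alpha_i).\tag{9}$$

On $\mathcal H=\ell^2(\mathbb Z;\mathbb R^2)$, let $a$ shift plane $i$ to plane $i+1$. Let $\tau$ rotate plane $i$ by $2\pi\theta_i$ for $i\ge1$ and fix the other planes. Let $\xi,\eta$ be an orthonormal basis of plane $0$.

For each index $e'$ and each barrier $\nu$ for $e'$, we choose unit vectors $\xi_0=\xi,\xi_1,\dots,\xi_{2m}$ with

$$\langle\xi_{l-1},\xi_l\rangle=\cos(2\pi N_{n_i}\theta_i),\qquad i=\lceil l/2\rceil.$$

We require $\xi_{2m}=\eta$ if $e'=e$, and $\xi_{2m}=\xi$ otherwise. Such a choice exists because each inner product is prescribed twice in a row, so a pair of steps can always return to its starting point. When $e'=e$, pick one index $i$ with $n_i<\alpha_i$. By (9), some unit vector has the prescribed inner product with both $\xi$ and $\eta$, so that pair of steps can move from $\xi$ to $\eta$.

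Assign to $f_{e',\nu,l}$ an orthogonal map of $\mathcal H$ that sends $(a^i\xi,\tau^{N_{n_i}}a^i\xi)$ to $(\xi_{l-1},\xi_l)$. Such a map exists because the two pairs have the same Gram matrix. Assign to $w_e$ an orthogonal map that sends $\xi$ to $\eta$. Assign the identity to every remaining $d_j$.

Now consider $\ell^2(\mathbb Z;\mathcal H)\oplus\mathbb R\omega$, and identify $\mathcal H$ with copy $0$. Let $a$ and $\tau$ act on each copy as above. Let $c$ shift copy $j$ to copy $j+1$, and let $d$ act on copy $j$ by the map assigned to $d_j$. All four generators fix $\omega$.

Then $d_j$ acts on copy $0$ by its assigned map, so every $w\in\mathcal W$ fixes both $\xi$ and $\omega$. Let $\sigma$ be the reflection that exchanges $\xi$ and $\omega$. It commutes with $\mathcal W$, so we have an orthogonal representation of $G_0$. Complexify it and induce it to $G$. The induced representation contains the original one as a $G_0$-subrepresentation. Take $\Pi$ to be the complex span of $\xi$ and $\eta$. ∎

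Fix a finite monoid presentation of $G$ whose relations have the form $w=1$. Choose its generating set $\Sigma$ to be closed under inverses and to contain $a,\tau,c,d,\sigma$.

For each $e$, we define a graded presentation. The generators in $\Sigma$ and a new generator $h$ have degree $1$. A generator $h'$ has degree $-1$, and the generators $t,b,s,o,p,p'$ have degree $0$. The relations are

$$h'h=1,\qquad gh=hg\ \ (g\in\Sigma),\qquad w=h^{|w|}\ \ (w\text{ a defining relator of }G),\tag{10}$$

$$ab=bh,\qquad \tau b=hbt,\tag{11}$$

$$go=ho\ \ (g\in\{a,\tau,c,d\}),\qquad \sigma o=hp',\qquad p'=bs,\qquad w_ep'=h^{|w_e|}p.\tag{12}$$

Algorithm 1 assembles the reduction.

> **Algorithm 1: From a tree to a causal instance**
>
> **Input:** an index $e$.
> 1. Write (10)–(12) as a graded presentation by naming prefixes.
> 2. Form the system $\mathcal S$ given by (5)–(7).
> 3. List the blocks of the switching system $\mathcal S'$.
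> 4. Output the graph and the datasets of Section III-B.

**Theorem 3.** *The set of identifiable instances is $\Pi^1_1$-complete. For every $e$, the output of Algorithm 1 records each variable in some dataset and has the following properties.*

1. *It is finitely identifiable.*
2. *If $\mathcal T_e$ has no infinite path, it is identifiable.*
3. *If $\mathcal T_e$ has an infinite path, it has a counterexample with countable state spaces.*

*Proof.* *Parts 1 and 2.* Suppose there is a counterexample. Theorems 1(a) and 2(a) give a representation of (10)–(12) on a space $E$, with $p\ne p'$, in which every vector is $t$-periodic. We omit $\rho$ from the notation. If the counterexample is finite, then $E$ is finite-dimensional, so $t$ has finite order.

The map $h$ is injective. Hence $E$ embeds in the direct limit $\widehat E=\bigcup_nh^{-n}E$, on which $h$ is invertible. By (10), each $g\in\Sigma$ extends to $\widehat E$, and the maps $\hat g=h^{-1}g$ define an action of $G$.

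Fix $v\in E$. By (12), $\omega=ov$ is fixed by $\hat a,\hat\tau,\hat c,\hat d$, and

$$\xi:=\hat\sigma\omega=p'v=bsv,\qquad \hat w_e\xi=pv.$$

By (11), for all $i,n\ge0$,

$$\hat\tau^n\hat a^i\xi=h^{-i}\,b\,t^nh^isv .$$

Thus every $\hat a^i\xi$ has a finite $\hat\tau$-orbit, and the lengths are bounded if $t$ has finite order. If the counterexample is finite, or if $\mathcal T_e$ has no infinite path, Lemma 2(a) gives $pv=p'v$. Since $v$ was arbitrary, this contradicts $p\ne p'$.

*Part 3.* Take the representation of Lemma 2(b). Let $L_0$ be the span of $\Pi$, $\omega$ and $w_e\xi$. Let $L_n$ be the span of the images of $L_0$ under words of length at most $n$ in $\Sigma$. Put $W_n=\Pi\oplus L_n$, an external orthogonal sum. Its dimension is at most $2+4(|\Sigma|+1)^n$.

Let $h:W_n\to W_{n+1}$ be the inclusion, and let $h'$ be its adjoint, with $h'W_0=0$. For $(x,y)\in W_n$ and $g\in\Sigma$, define

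$$g(x,y)=(x,gy)\in W_{n+1},\qquad t(x,y)=(a^{-n}\tau a^nx,\,y)\in W_n,\qquad b(x,y)=(0,a^nx)\in W_n.$$

The maps $s,o,p',p$ vanish on $W_n$ for $n\ge1$. They send $(x,y)\in W_0$ to $\langle y,\xi\rangle$ times

$$(\xi,0),\qquad(0,\omega),\qquad(0,\xi),\qquad(0,w_e\xi),$$

respectively, with the inner product linear in $y$.

Relations (10) and (12) hold by these definitions. The two sides of the first relation in (11) both give $(0,a^{n+1}x)$. Those of the second both give $(0,\tau a^nx)$.

All these maps and their products have norm at most one, and $t$ is unitary of finite order on each $W_n$. On $W_0$, the trace of $p'$ is $1$ and the trace of $p$ is $0$. The representation is therefore tame. Theorems 2(b) and 1(b) give a countable counterexample. Together with (F1), this proves $\Pi^1_1$-hardness.

*Membership.* Every standard Borel probability space is the image of $[0,1]$, with Lebesgue measure, under a Borel map. Composing the densities with these maps turns a counterexample into one in which every state space is $[0,1]$.

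Code each density $f$ by a sequence of rational dyadic step functions $f_n$ with $\|f_{n+1}-f_n\|_1\le2^{-n}$ and limit $f$. The following conditions and quantities are arithmetical in the codes.

- Positivity almost everywhere is the condition $\lim_m\int\min(1,mf^+)=1$.
- Normalization can be checked over all dyadic boxes in the parent variables.
- The integral of a product of densities over a dyadic box is $\lim_m\lim_n\int\prod_f\min(f_n^+,m)$.

Failures of positivity or normalization on null sets can be repaired without changing any of these integrals. Two marginals agree exactly when they agree on all dyadic boxes. Two effects differ exactly when the laws of $(X,Y)$ differ after the density of $X$ is replaced by $1$.

Hence "the sequence $\alpha$ codes a counterexample" is an arithmetical condition. Identifiability says that no $\alpha$ satisfies it, so identifiability is $\Pi^1_1$. ∎

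The proof also shows that hardness remains if all state spaces are required to be countable, or if all are required to be $[0,1]$. Allowing experiments or conditional distributions as inputs only enlarges the class of instances.

**Corollary 1.** *Neither identifiability nor non-identifiability has a sound and complete proof system with arithmetically checkable finite proofs. Moreover, some non-identifiable instance has no counterexample with a computable code.*

*Proof.* Either proof system would make the set of identifiable instances arithmetical. So would the existence of a computable counterexample for every non-identifiable instance, since one could then quantify over programs instead of codes. A $\Pi^1_1$-complete set is not arithmetical [17]. ∎

## V. Numerical Example

The difference between finite and general state spaces can be seen without Higman's theorem. Take generators $h,h',p$ of degrees $1,-1,0$, with relations

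$$h'h=1,\qquad hh'=p,$$

and put $t=p'=1$. In finite dimension a left inverse is also a right inverse, so $\rho(p)=\rho(p')$. By Theorems 1(a) and 2(a), the resulting causal instance is finitely identifiable.

For a separating solution, let each outer wire be $\{0,1,2,\dots\}$ with masses $2^{-n-1}$. Let $\rho(h)$ be the unilateral shift and $\rho(h')$ its adjoint. Put

$$K=\operatorname{diag}(1,\tfrac12,\tfrac14,\dots),\qquad M(k_d)=2^{-d}K,\qquad M(g)=\rho(g)K.$$

These matrices satisfy (5), and their kernels $A^a=A_1^a=A_2^a$ are bounded by $4$.

Since $t=1$, each inner wire can be a single point, with $B_1^a=B_2^a=1$. Set $C^a=A^a$ for outer labels and $C^a=A^k$ for inner labels. Then (6) and (7) hold, while

$$\Phi(\mathbf a^*)=\sum_{n\ge1}8^{-n}=\frac17,\qquad \Phi(\mathbf b^*)=\sum_{n\ge0}8^{-n}=\frac87 .$$

Theorem 1(b) gives two countable models that agree on every dataset and have opposite, nonzero mean outcomes under every action. All network functions are bounded here. For small $\varepsilon$, every conditional density of both models therefore lies in $[1/2,3/2]$.

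The example also shows why truncation does not give a finite counterexample. Restricting the matrices to the indices $0,\dots,n$ leaves the gap between the two traces equal to $1$. It violates only the rule $h'h=kk_1$, in one entry and by $2^{-2n-1}$. Finite interpretations can thus make the error arbitrarily small while keeping the gap, but they cannot make it zero.

## VI. Conclusion

We showed that identifiability of a causal effect from overlapping datasets is $\Pi^1_1$-complete for general state spaces. The proof realizes operator equations by observational marginals and uses them to force finite orbits of unrestricted length. Consequently, neither answer has a complete effective proof system, and identification results proved for categorical variables need a separate argument before they are applied to other variables.

The hard instances are large, so the result leaves room for complete criteria on restricted study designs. The hardness proof also uses one conditional density that is positive but unbounded. When all densities are bounded above and away from zero, Section V shows that the finite and general problems still differ, but we have not determined the exact complexity of that case.
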